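# Minimax Comparison of Precision and Covariance Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bandable matrices and for sparse matrices, the minimax rate for estimating a Gaussian precision matrix under the spectral norm equals the rate for a covariance matrix with the same structure. We determine how far this agreement extends. Take any class whose structural constraints survive shrinking the off-diagonal entries in magnitude. Let $R_\Sigma$ and $R_\Omega$ be its minimax risks, given $n$ observations, as a class of covariance matrices and of precision matrices. We prove that, up to logarithmic factors,
$$R_\Sigma\ \lesssim\ R_\Omega\ \lesssim\ R_\Sigma+\sqrt n\,R_\Sigma^3 .$$
The cubic term can be dropped when the matrix $\ell_1$ norm is bounded, which explains the two known agreements. In general it is attained. Thus the rates always agree when the covariance rate is $n^{-1/4}$ or faster, and this threshold is sharp. On one class defined by entrywise bounds, the covariance matrix can be estimated at nearly the rate $n^{-1/6}$, while the precision matrix has no uniformly consistent estimator. We identify every possible pair of rate exponents.

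## 1 Introduction

A large covariance matrix $\Sigma$, or its inverse $\Omega$, can be learned from few observations only if it has some structure. The same assumptions are used for both matrices: bands, decay, sparsity, a known graph, or a combination of these. The two problems nevertheless look different. Each entry of $\Sigma$ is the mean of an observed product, whereas each entry of $\Omega$ depends on all the variables. This paper asks what that difference costs.

**Past work:** Cai, Zhang and Zhou [6] found the minimax spectral norm rate for bandable covariance matrices. Cai and Zhou [7] treated sparse covariance matrices, and Cai, Liu and Zhou [4] treated sparse precision matrices, obtaining the same rate when the matrix $\ell_1$ norm is bounded. Our starting point is the work of Hu and Negahban [9]. By inverting diagonal blocks of the sample covariance, they showed that the rates also match for bandable matrices, and they pointed out the parallel with the sparse case. Sparse spiked matrices are studied from both sides in [5].

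Differences between the problems are known in other settings. A single entry of a sparse precision matrix can be harder to estimate than a covariance entry [13]. Placing the decay on a Cholesky factor can also change the rate [12]. All these results concern particular classes. We know of no earlier general comparison under the spectral norm, and of no entrywise structure for which the two spectral rates were shown to differ.

**Our contributions:** We compare the two problems over all *solid* classes, that is, classes closed under shrinking off-diagonal entries in magnitude. We assume no convexity, ordering of the variables or exact sparsity.

**Theorem 1 (Informal).** *Among solid classes with covariance risk $\varepsilon$, the precision risk ranges, up to logarithmic factors, exactly from $\varepsilon$ to $\min\{1,\ \varepsilon+\sqrt n\,\varepsilon^3\}$. It is of order $\varepsilon$, up to such factors, whenever the matrix $\ell_1$ norm is bounded.*

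The cubic term arises as follows. A class with covariance risk $\varepsilon$ may contain a known graph of degree $n\varepsilon^2$, together with undetectable couplings of norm $\varepsilon$. These couplings change a Schur complement by $\varepsilon^2$. Restricting that change to the graph can multiply its norm by the square root of the degree, which gives $\sqrt n\,\varepsilon^3$.

Section 2 describes the model. Section 3 proves the comparison and its sharpness, and Section 4 draws two consequences. The lemmas are proved in Appendix A.

**Notation:** We write $|x|$ for the Euclidean norm of a vector. For a matrix, $\|A\|$ is the spectral norm, $\|A\|_F$ the Frobenius norm and $\|A\|_1$ the largest absolute column sum. The $i$th row is $A_i$, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. The expressions $|A|$, $A\le B$, $A\circ B$ and $1-A$ are entrywise. Mutual information is $\mathcal I(\cdot\,;\cdot)$. A random vector $\zeta$ is $\sigma^2$-subgaussian if $\mathbb Ee^{\langle v,\zeta-\mathbb E\zeta\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$; matrices are treated as vectors here. Unless stated otherwise, the positive constants $c,C$ depend only on the eigenvalue bound $M_0$ below.

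## 2 Background and problem set-up

Fix $n,p\ge2$ and $M_0\ge2$, and put $L=\log(enp)$. A nonempty set $\mathcal K$ of symmetric $p\times p$ matrices with zero diagonal is **solid** if
$$A\in\mathcal K,\quad B=B^\top,\quad |B|\le|A|\quad\Longrightarrow\quad B\in\mathcal K .$$
The associated parameter space is
$$\mathcal F=\{\Theta=\Theta^\top:\ \Theta-\operatorname{diag}\Theta\in\mathcal K,\ \ M_0^{-1}\mathrm{Id}\preceq\Theta\preceq M_0\,\mathrm{Id}\}.$$
The bandable space of [9] has this form. So do spaces defined by strong or weak $\ell_q$ constraints on the off-diagonal part of each row, by entrywise bounds, or by any family of permitted graphs. Unions, intersections and sums of solid sets are solid.

We observe a $p\times n$ matrix $X$ with independent columns. Their law is $N(0,\Theta)$ in the *covariance model* and $N(0,\Theta^{-1})$ in the *precision model*. Let $R_\Sigma$ and $R_\Omega$ be the respective values of
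$$\inf_{\hat\Theta}\ \sup_{\Theta\in\mathcal F}\ \mathbb E\|\hat\Theta-\Theta\| ,$$
and set
$$r=\min\{R_\Sigma,R_\Omega\},\qquad M_1=\sup_{\Theta\in\mathcal F}\|\Theta\|_1 .$$
Both risks are at most $M_0$. A two-point argument in one diagonal entry gives $r\ge c/\sqrt n$.

### 2.1 Estimation procedure

We bound the minimax risks through Bayes estimators. Draw $\Theta$ from a finitely supported prior on $\mathcal F$, draw $X$ from the model, and draw $\Theta'$ from the posterior, independently of $\Theta$ given $X$. Then $(\Theta',X)$ and $(\Theta,X)$ have the same law. By Jensen's inequality, the posterior mean has Bayes risk at most $\mathbb E\|\Theta'-\Theta\|$.

Consider estimators with values in the compact convex set $\{M_0^{-1}\mathrm{Id}\preceq\Theta\preceq M_0\mathrm{Id}\}$. Their risk functions are equicontinuous in the parameter. The minimax theorem, applied to finer and finer finite nets of $\mathcal F$, therefore gives in either model
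$$\text{minimax risk}\ \le\ \sup_{\text{finite priors}}\mathbb E\|\Theta'-\Theta\|. \tag{1}$$

### 2.2 Information inequalities

We use the Donsker–Varadhan inequality $\mathbb E_{\nu'}f\le \mathrm{KL}(\nu'\|\nu)+\log\mathbb E_\nu e^f$. If $\zeta$ is $\sigma^2$-subgaussian under $\nu$, it implies
$$|\mathbb E_{\nu'}\zeta-\mathbb E_\nu\zeta|^2\le2\sigma^2\,\mathrm{KL}(\nu'\|\nu). \tag{2}$$
In particular, if $s$ is uniform on $\{\pm1\}^m$ and $\hat s(X)\in[-1,1]^m$, then
$$\mathbb E\langle\hat s,s\rangle\le\sqrt{2m\,\mathcal I(s;X)}. \tag{3}$$
Moreover, $\mathcal I(s;X)\le\max_s\mathrm{KL}(\mathrm{Law}(X\mid s)\,\|\,\nu)$ for every law $\nu$. Finally, consider two centered Gaussian laws whose covariance spectra lie in $[1/2,2]$. Their divergence is at most a constant times the squared Frobenius distance between their covariance matrices, or between their precision matrices.

## 3 Optimal comparison under the spectral norm

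### 3.1 Upper bound under the spectral norm

**Theorem 2.** *For every solid $\mathcal K$,*
$$R_\Sigma\le CL^{12}R_\Omega\qquad\text{and}\qquad R_\Omega\le CL^{12}R_\Sigma\,\min\{M_1,\ 1+\sqrt n\,R_\Sigma^2\}.$$

The proof extracts two geometric properties of $\mathcal F$ from the fact that one of the models has risk $r$. It then uses these properties in both models.

#### 3.1.1 Proof of Theorem 2

It suffices to prove
$$R_\Sigma\le CL^{12}r,\qquad R_\Omega\le CL^{12}r\min\{M_1,\ 1+\sqrt n\,r^2\}. \tag{4}$$
Since both risks are at most $M_0$, we may assume, here and in Appendix A, that
$$r\le c_0L^{-11} \tag{5}$$
for a sufficiently small constant $c_0$.

Call a finitely valued random $p\times p$ matrix $T$ a **test** for a random variable $W$ if there is a number $h\ge1$ such that $T$ has at most $h$ nonzero rows, has at most $h$ nonzero columns, and satisfies
$$\mathcal I(T;W)\le h,\qquad h\,\mathbb E\|T\|_F^2\le nr^2,\qquad \|T\|\le nr/h. \tag{6}$$
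A test may use auxiliary randomness, and its transpose is also a test.

The first property is that tests detect the spectral distance between members of $\mathcal F$.

**Lemma 1.** *Let $W=(\Theta,\Theta')$ be any finitely valued random pair in $\mathcal F^2$, and let $\Delta=\Theta'-\Theta$. Then*
$$\mathbb E\|\Delta\|\le CL^{10}\Big(r+\sup_{T\text{ a test for }W}\mathbb E\langle T,\Delta\rangle\Big).$$

The second is that every member of $\mathcal F$ is close to a matrix with sparse rows.

**Lemma 2.** *There is an integer $1\le d\le CLnr^2$ such that each $\Theta\in\mathcal F$ can be written as $U+F$, where $\|F\|\le256r$ and every row of $U$ has at most $d$ nonzero entries.*

The matrices $U$ and $F$ need not be symmetric. The last lemma bounds the correlation between a test and the sampling error.

**Lemma 3.** *Let $\Sigma$ be a finitely valued random covariance matrix with $\|\Sigma\|\le M_0$. Given $\Sigma$, let $X$ have independent $N(0,\Sigma)$ columns, and put $\Xi=XX^\top/n-\Sigma$. Let $T$ be a test for $(\Sigma,X)$, and let $V$ be a function of $\Sigma$ with $\|V\|\le2M_0$. For a fixed compact set $\mathcal V\subset\mathbb R^p$ containing $0$, put $w=\mathbb E\sup_{x\in\mathcal V}|\langle x,g\rangle|$, where $g\sim N(0,\mathrm{Id})$. Then*
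$$\mathbb E\sup_D|\langle T,(V+D)\,\Xi\,V^\top\rangle|\le C(1+w)\,r,$$
*where $D$ ranges over matrices with rows in $\mathcal V$ and $\|D\|\le4M_0$.*

Take $W=(\Theta,\Theta')$ as in Section 2.1. Let $T$ be a test for $W$, drawn independently of $X$ given $W$. By data processing, it is a test for $(\Theta,X)$ and for $(\Theta',X)$. Let $\Sigma,\Sigma'$ be the covariance matrices corresponding to $\Theta,\Theta'$, and put
$$\Xi=XX^\top/n-\Sigma,\qquad \Xi'=XX^\top/n-\Sigma',\qquad S=\Sigma-\Sigma'=\Xi'-\Xi .$$
Lemma 3 applies to both $\Xi$ and $\Xi'$. By (1) and Lemma 1, it remains to bound $\mathbb E\langle T,\Delta\rangle$.

**The covariance model:** Here $\Delta=\Xi-\Xi'$. Lemma 3 with $V=\mathrm{Id}$ and $\mathcal V=\{0\}$ gives $\mathbb E\langle T,\Delta\rangle\le Cr$. This proves the first part of (4).

**The precision model, using $M_1$:** Write $\Omega,\Omega'$ for $\Theta,\Theta'$. We use the identity $\Delta=\Omega'S\Omega$, in the spirit of the analysis of CLIME [3]. It gives
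$$\langle T,\Delta\rangle=\langle T^\top,(\Omega'-\Delta)\,\Xi'\,\Omega'\rangle-\langle T,(\Omega+\Delta)\,\Xi\,\Omega\rangle .$$
The rows of $\Delta$ lie in the $\ell_1$ ball of radius $2M_1$, for which $w\le CM_1\sqrt L$. Hence Lemma 3 gives $\mathbb E\langle T,\Delta\rangle\le CM_1\sqrt L\,r$.

**The precision model, in general:** Fix a decomposition from Lemma 2 for each member of $\mathcal F$, and write $\Omega=U+F$ and $\Omega'=U'+F'$. By (5), $\|U\|,\|U'\|\le2M_0$.

Let $\mathcal E$ be the event that every principal submatrix of $\Xi$ or $\Xi'$ of order at most $2d$ has norm at most $C\sqrt{dL/n}$. This threshold is at most $CLr$. Since $dL/n$ is small by (5), the usual Gaussian sample covariance bound and a union bound give $\mathbb P(\mathcal E^c)\le1/n$.

We first bound the row errors on $\mathcal E$. From $\Omega\Sigma=\Omega'\Sigma'=\mathrm{Id}$ we get
$$(U_i'-U_i)\Sigma=U_i'S-F_i'\Sigma'+F_i\Sigma .$$
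Take the inner product with $U_i'-U_i$. The left side becomes at least $M_0^{-1}|U_i'-U_i|^2$. The term containing $S$ involves only a principal submatrix of order at most $2d$. Therefore, on $\mathcal E$,
$$\max_i|U_i'-U_i|\le CLr,\qquad\text{and hence}\qquad \max_i|\Delta_i|\le CLr. \tag{7}$$

Next, $S\Omega=\Sigma'\Delta$ and $\Omega'S=\Delta\Sigma$. Expanding $\Delta=\Omega'S\Omega^\top$ thus gives
$$\Delta=U'SU^\top+F'\Sigma'\Delta+\Delta\Sigma F^\top-F'SF^\top. \tag{8}$$
On $\mathcal E$, the columns of the second term and the rows of the last two have length at most $CLr^2$. Since $T$ has at most $h$ nonzero rows and columns, these terms contribute at most $CLr^2\sqrt h\,\|T\|_F$ to $\langle T,\Delta\rangle$. By (6), the expectation of this bound is at most $CL\sqrt n\,r^3$.

For the first term of (8), put $D=U'-U$. Then
$$\langle T,U'SU^\top\rangle=\langle T^\top,(U'-D)\,\Xi'\,U'^\top\rangle-\langle T,(U+D)\,\Xi\,U^\top\rangle .$$
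On $\mathcal E$, the rows of $\pm D$ belong to the set of $2d$-sparse vectors of length at most $CLr$. This set has
$$w\le CLr\sqrt{dL}\le CL^2\sqrt n\,r^2 .$$
By Lemma 3, the contribution of the first term on $\mathcal E$ is at most $Cr(1+L^2\sqrt n\,r^2)$.

Finally, $|\langle T,\Delta\rangle|\le M_0\sqrt h\,\|T\|_F$ always holds. By Cauchy–Schwarz, the event $\mathcal E^c$ contributes at most $M_0r$. Altogether,
$$\mathbb E\langle T,\Delta\rangle\le CL^2r(1+\sqrt n\,r^2),$$
which completes the proof of (4). ∎

### 3.2 Lower bound under the spectral norm

The cubic term already occurs for classes that specify one bound for each entry.

**Theorem 3.** *Let $n\ge4$ and $n^{-1/4}\le\varepsilon\le1$. There are a dimension $p\le6n^6$ and a symmetric nonnegative matrix $B$ with zero diagonal such that $\mathcal K=\{A=A^\top:|A|\le B\}$ satisfies*
$$R_\Sigma\le C\varepsilon\log^3n,\qquad R_\Omega\ge c\min\{1,\sqrt n\,\varepsilon^3\}.$$
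*In particular, $\varepsilon=n^{-1/6}$ gives $R_\Sigma\le Cn^{-1/6}\log^3n$ and $R_\Omega\ge c$.*

We use the following result of Levina and Vershynin [10, Corollary 2.2]. If $\Pi$ is a fixed symmetric $0/1$ matrix with at most $k$ ones in each column, then for Gaussian data
$$\mathbb E\|\Pi\circ(XX^\top/n-\Sigma)\|\le C\log^3(2p)\big(\sqrt{k/n}+k/n\big)\|\Sigma\|. \tag{9}$$

Hidden couplings that shift a Schur complement also underlie the entrywise lower bound of [13]. Our construction amplifies such a shift in spectral norm.

**Subparameter space construction:** Let $q$ be a power of two in $(n\varepsilon^2/2,\ n\varepsilon^2]$, and put $m=q^2$. Then $n/4\le m\le n^2$. Let $H$ be the incidence matrix of points and nonvertical lines over the field $\mathbb F_q$:
$$H_{(x,y),(a,b)}=\mathbf 1\{y=ax+b\}=\frac1q\sum_{k\in\mathbb F_q}\chi\big(k(y+ax+b)\big).$$
Here $\chi:\mathbb F_q\to\{\pm1\}$ is a nontrivial additive character. Each row and column of $H$ has $q$ ones.

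Define orthogonal matrices indexed by $\mathbb F_q^2$ by
$$(O_1)_{(x,y),(x',k)}=\mathbf 1\{x=x'\}\frac{\chi(ky)}{\sqrt q},\qquad 
(O_2)_{(x,k),(a,k')}=\mathbf 1\{k=k'\}\cdot\begin{cases}\chi(kax)/\sqrt q,&k\ne0,\\ \mathbf 1\{x=a\},&k=0,\end{cases}$$
and $O_3=O_1$. Each has at most $q$ nonzero entries in every row and column. Their product $O=O_1O_2O_3$ satisfies
$$\big(H/\sqrt q-O\big)_{(x,y),(a,b)}=q^{-3/2}-q^{-1}\mathbf 1\{x=a\},\qquad\text{so}\qquad \|H/\sqrt q-O\|_F\le2\sqrt q. \tag{10}$$

Put $\rho=1/5$. Let $Q$ be the precision matrix of the Gaussian chain $(\xi_1,\dots,\xi_4)\in\mathbb R^{4m}$ defined by
$$\xi_4=g_4,\qquad \xi_l=\rho\,O_l\xi_{l+1}+\sqrt{1-\rho^2}\,g_l\quad(l=1,2,3),$$
where the $g_l$ are independent standard Gaussian vectors. The matrix $Q$ is block tridiagonal, with scalar diagonal blocks and at most $2q$ nonzero off-diagonal entries per row. Rotating the blocks turns the chain into $m$ independent stationary AR(1) sequences. Hence the spectrum of $Q$ lies in $[\frac{1-\rho}{1+\rho},\frac{1+\rho}{1-\rho}]=[\frac23,\frac32]$. If $E$ is the $2m\times4m$ matrix selecting $(\xi_1,\xi_4)$, then
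$$EQ^{-1}E^\top=\begin{pmatrix}\mathrm{Id}&\rho^3O\\ \rho^3O^\top&\mathrm{Id}\end{pmatrix}. \tag{11}$$

The variables of our model are $Y\in\mathbb R^{2m}$ and $Z^1,\dots,Z^N\in\mathbb R^{4m}$, where $N=n^4$. For a small absolute constant $c_1$, set
$$\gamma^2=c_1\min\{\varepsilon^2,q^{-1/2}\},\qquad \delta=\gamma^2\sqrt q\le c_1 .$$
For $s\in\{\pm1\}^m$ and $f\in\{\pm1\}^N$, let $D_s=\operatorname{diag}(s,1,\dots,1)\in\mathbb R^{2m\times 2m}$. Define the symmetric matrix $\Omega(s,f)$ by
$$\Omega_{YY}=(1+\gamma^2)\mathrm{Id}+\frac{\gamma^2\rho^3}{\sqrt q}D_s\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}D_s,\qquad \Omega_{YZ^j}=\frac{\gamma f_j}{\sqrt N}D_sE,\qquad \Omega_{Z^jZ^l}=\mathbf 1\{j=l\}\,Q .$$
It differs from $\operatorname{diag}(\mathrm{Id},Q,\dots,Q)$ by at most $\gamma^2+\delta+\gamma\le1/6$ in norm. Its spectrum therefore lies in $[1/2,2]$.

Let $G$ be the graph of the nonzero off-diagonal entries within the blocks $\Omega_{YY}$ and $\Omega_{Z^jZ^j}$. Its degree is at most $2q$. The nonzero entries of the blocks $\Omega_{YZ^j}$ form $2m$ disjoint stars, each with $N$ leaves. Define $B$ to equal $1$ on $G$, $\varepsilon/\sqrt N$ on the stars, and $0$ elsewhere. Then every $\Omega(s,f)$ belongs to $\mathcal F$.

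#### 3.2.1 Proof of Theorem 3

In the covariance model, keep the sample covariance on $G$ and on the diagonal, and put zeros elsewhere. The omitted stars have norm at most $\varepsilon$. By (9) with $k=2q+1$, we get $R_\Sigma\le C\varepsilon\log^3n$.

In the precision model, take $s$ and $f$ independent and uniform. We compare the law of the data given $s$ with the reference law under which $Y\sim N(0,\mathrm{Id})$ and $Z^j\sim N(0,Q^{-1})$ are all independent.

By (11), the marginal precision matrix of $Y$ is
$$\Omega_{YY}-\gamma^2D_sEQ^{-1}E^\top D_s=\mathrm{Id}+\gamma^2\rho^3D_s\begin{pmatrix}0&H/\sqrt q-O\\(H/\sqrt q-O)^\top&0\end{pmatrix}D_s .$$
It does not depend on $f$. By (10), it is within $\delta$ of the identity in Frobenius norm. The observations $Y_1,\dots,Y_n$ thus contribute at most $Cn\delta^2$ to the divergence.

Given $s$ and these observations, the signs $f_j$ remain independent and uniform. Multiply the $n$ observations of $Z^j$ by $Q^{1/2}$ and stack them. The resulting vectors are conditionally independent over $j$, each with law
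$$\tfrac12N(\nu/\sqrt N,\mathrm{Id})+\tfrac12N(-\nu/\sqrt N,\mathrm{Id}),\qquad \nu=\big(\gamma Q^{-1/2}E^\top D_sY_k\big)_{k\le n}.$$
Relative to $N(0,\mathrm{Id})$, this mixture has $1+\chi^2=\cosh(|\nu|^2/N)$. Its divergence is therefore at most $|\nu|^4/(2N^2)$. Since $\mathbb E|\nu|^4\le C\gamma^4n^2m^2$, the chain rule gives
$$\mathcal I(s;X)\le Cn\delta^2+C\gamma^4n^2m^2/N\le Cc_1^2m\le m/8 .$$
By (3), every estimator of $s$ makes at least $m/4$ errors in expectation.

Let $\Omega_{12}$ be the upper right $m\times m$ block of $\Omega_{YY}$. Then $\Omega_{12}\mathbf 1=\rho^3\delta s$. Given any estimator $\hat\Omega$, put $\hat s=\operatorname{sign}(\hat\Omega_{12}\mathbf 1)$. We have
$$\|\hat\Omega-\Omega\|\ge\frac1m\sum_{i\le m}\big|(\hat\Omega_{12}\mathbf 1)_i-\rho^3\delta s_i\big|\ge\frac{\rho^3\delta}m\,\#\{i:\hat s_i\ne s_i\}.$$
Hence $R_\Omega\ge\rho^3\delta/4\ge c\min\{1,\sqrt n\,\varepsilon^3\}$. ∎

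## 4 Consequences for minimax rates

**Corollary 1.** *Consider sequences of solid classes with $M_0$ fixed and $\log p=n^{o(1)}$. The relations $R_\Sigma=n^{-\beta+o(1)}$ and $R_\Omega=n^{-\beta'+o(1)}$ can hold together if and only if*
$$0\le\beta\le\tfrac12\qquad\text{and}\qquad\min\{\beta,(3\beta-\tfrac12)_+\}\le\beta'\le\beta .$$

*Proof.* Necessity follows from Theorem 2, since both risks lie in $[c/\sqrt n,M_0]$.

For unrestricted matrices of order $k=\max\{2,\lceil n^{1-2\beta}\rceil\}$, both risks have the classical order $\sqrt{k/n}$. This gives $\beta'=\beta$.

If $\beta'<\beta$, then $\beta_1=(\beta'+\frac12)/3$ lies in $[\frac16,\frac14)$ and is at least $\beta$. Apply Theorem 3 with $\varepsilon=n^{-\beta_1}$. By Theorem 2, that class has exponents exactly $(\beta_1,\beta')$. Form its block diagonal sum with the unrestricted class. In each model, the risk of the sum is within a factor of two of the larger of the two risks. The exponents are therefore $(\beta,\beta')$. ∎

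Theorem 2 also turns covariance bounds into precision bounds. Hu and Negahban [9] asked about mixtures of banded and sparse structure. The next result treats such mixtures, with the bands replaced by arbitrary neighborhoods.

**Corollary 2.** *Let $G_1\subset G_2\subset\cdots$ be known graphs, with $G_k$ of degree at most $2k$, and let $\alpha,M>0$. Let $\mathcal K$ consist of the sums $A=A'+A''$ of symmetric matrices with zero diagonal such that $\|A\|_1\le M$, the matrix $A''$ has at most $s$ nonzero entries per row, and*
$$\max_i\sum_{j:\,ij\notin G_k}|A'_{ij}|\le Mk^{-\alpha}\quad\text{for all }k .$$
*Then $R_\Omega\le C(M_0,M)\,L^{15}\big(n^{-\alpha/(2\alpha+1)}+s/\sqrt n\big)$.*

*Proof.* The class is solid and $M_1\le M_0+M$, so it suffices to bound $R_\Sigma$. We may assume $L\le n$. Take $k=\lceil n^{1/(2\alpha+1)}\rceil$. Keep the sample covariance on $G_k$ and the diagonal, and threshold the other entries at $C\sqrt{L/n}$.

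By (9), the first part has expected error at most $CL^3\sqrt{k/n}$. With probability at least $1-1/n$, every thresholded entry has error at most $C\min\{|A_{ij}|,\sqrt{L/n}\}$. These errors sum to at most $C(Mk^{-\alpha}+s\sqrt{L/n})$ in each row. To handle the exceptional event, replace the estimate by $\mathrm{Id}$ whenever its norm exceeds $2M_0$. ∎

## 5 Discussion

The agreement of rates observed in [9] is an instance of a general principle. Up to logarithms, a solid structure is never easier to estimate in the precision matrix than in the covariance matrix. It is equally easy if the $\ell_1$ norm is bounded, or if the covariance risk is at most $n^{-1/4}$. Otherwise the loss can be cubic, and no worse.

These results concern Gaussian data and statistical risk. The Bayes estimators need not be computable in polynomial time. We have not optimized the power of $L$, so the results do not replace the log-free bounds known for particular classes. It remains open whether the logarithms in Theorem 2 can be removed.

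## References

1. R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 2021.
2. R. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inform. Theory*, 1972.
3. T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.*, 2011.
4. T. Cai, W. Liu and H. Zhou. Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.*, 2016.
5. T. Cai, Z. Ma and Y. Wu. Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Related Fields*, 2015.
6. T. Cai, C.-H. Zhang and H. Zhou. Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.*, 2010.
7. T. Cai and H. Zhou. Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.*, 2012.
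8. R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.
9. A. Hu and S. Negahban. Minimax estimation of bandable precision matrices. *NIPS*, 2017. arXiv:1710.07006.
10. E. Levina and R. Vershynin. Partial estimation of covariance matrices. *Probab. Theory Related Fields*, 2012.
11. B. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 1983.
12. Y. Liu and Z. Ren. Minimax estimation of large precision matrices with bandable Cholesky factor. *Ann. Statist.*, 2020.
13. Z. Ren, T. Sun, C.-H. Zhang and H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.*, 2015.
14. D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

## A Proofs of auxiliary lemmas

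### A.1 Proof of Lemma 3

We combine Gaussian decoupling, as in [10], with an information bound for a selected statistic, as in [14].

Put $T_0=chT/(nr)$ with $c$ small. Then $\|T_0\|\le c$ and $n\,\mathbb E\|T_0\|_F^2\le h$. Define the seminorm
$$\Phi(B)=(1+w)^{-1}\sup_D|\langle T_0,(V+D)BV^\top\rangle| .$$

First regard $T_0$ and $\Sigma$ as deterministic. Let $\tilde X$ be an independent copy of $X$. The matrices $Y=(X+\tilde X)/\sqrt2$ and $Y'=(X-\tilde X)/\sqrt2$ are independent copies of $X$, and $XX^\top-\tilde X\tilde X^\top=YY'^\top+Y'Y^\top$. Convexity gives
$$\mathbb Ee^{\Phi(n\Xi)}\le\mathbb Ee^{\Phi(2Y'Y^\top)} .$$

Let $Z=T_0VY$, which has at most $h$ nonzero rows. Then
$$\Phi(2Y'Y^\top)=\frac2{1+w}\sup_D|\langle Z,(V+D)Y'\rangle| .$$
Given $Y$, this is a $C\|Z\|_F$-Lipschitz function of $Y'$. Since $Y'Z_i^\top\sim N(0,|Z_i|^2\Sigma)$, its conditional mean is at most
$$\frac C{1+w}\Big(\|Z\|_F+w\sum_i|Z_i|\Big)\le C\sqrt h\,\|Z\|_F .$$
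Gaussian concentration now gives
$$\mathbb Ee^{\Phi(n\Xi)}\le\mathbb Ee^{h+C\|Z\|_F^2}\le e^{h+C'n\|T_0\|_F^2}.$$
The last step uses $\|T_0\|\le c$ and the bound $\mathbb Ee^{\lambda g^2}\le e^{2\lambda}$, valid for a standard normal $g$ and $0\le\lambda\le1/4$.

Now apply Donsker–Varadhan to $\Phi(n\Xi)-C'n\|T_0\|_F^2$, comparing the joint law of $T$ and $(\Sigma,X)$ with the product of their laws. We obtain
$$\mathbb E\Phi(n\Xi)\le\mathcal I(T;\Sigma,X)+h+C'n\,\mathbb E\|T_0\|_F^2\le Ch .$$
Rescaling proves the lemma. ∎

### A.2 Proof of Lemma 2

Let $I,J$ be disjoint index sets. Call $P$ **admissible on $I\times J$** if it vanishes outside $I\times J$ and $0\le P\le|A|$ for some $A\in\mathcal K$. For $s\in\{\pm1\}^J$, put
$$A(P,s)=P\operatorname{diag}(s)+\operatorname{diag}(s)P^\top .$$
If $\|P\|\le1/2$, solidity gives $\mathrm{Id}\pm A(P,s)\in\mathcal F$.

Let $\mathbb P_A$ be the law of $n$ observations from $N(0,\mathrm{Id}+A)$ if $r=R_\Sigma$, and from $N(0,(\mathrm{Id}-A)^{-1})$ otherwise. By the definition of $r$, there is an estimator $\hat A$ such that, for all these matrices $A=A(P,s)$,
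$$\mathbb E_A\|\hat A-A\|\le2r. \tag{12}$$

**Step 1: matrices with short columns.** We show that if $0\le P\le|A|$ for some $A\in\mathcal K$, and the columns of $P$ have length at most $\lambda$, then
$$\|P\|\le32r\max\{1,C\lambda\sqrt n\}. \tag{13}$$

Suppose first that $P$ is admissible on $I\times J$, that $\lambda\le c/\sqrt n$, and that $\|P\|\le1/2$. Flipping one sign changes $\mathbb P_{A(P,s)}$ by at most $Cn\lambda^2$ in divergence, and hence by at most $1/2$ in total variation. For uniform $s$, every guess of $s_j$ therefore errs with probability at least $1/4$.

Choose nonnegative unit vectors $x,y$ with $P^\top x=\|P\|y$, and put $\hat y=\hat A_{IJ}^\top x$. Then
$$\|\hat A-A(P,s)\|\ge\sum_jy_j\big|\hat y_j-\|P\|s_jy_j\big|\ge\|P\|\sum_jy_j^2\,\mathbf 1\{\operatorname{sign}\hat y_j\ne s_j\}.$$
By (12), $\|P\|\le8r$. Since $8r<1/2$, scaling $P$ down shows that the assumption $\|P\|\le1/2$ was unnecessary. Scaling also handles larger $\lambda$. Finally, a matrix with zero diagonal is four times the average of its restrictions to $I\times I^c$ over all sets $I$. This proves (13).

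**Step 2: halving the norm.** Let $0\le B\le|A|$ with $A\in\mathcal K$, and suppose $\Lambda=\|B\|\ge256r$. We claim that some $\Pi\in[0,1]^{p\times p}$ with row sums at most $d_0=Cnr^2$ satisfies
$$\|(1-\Pi)\circ B\|\le\Lambda/4 .$$

The norm is the maximum of $x^\top((1-\Pi)\circ B)y$ over nonnegative unit vectors. This expression is affine in $\Pi$ and concave in the pair of probability vectors $((x_i^2),(y_j^2))$. By the minimax theorem, it suffices to find $\Pi$ for each fixed pair $x,y$. By continuity, we may assume their coordinates are positive.

Call row $i$ bad if $(By)_i>16\Lambda x_i$, and call column $j$ bad if $(B^\top x)_j>16\Lambda y_j$. The bad rows contribute at most $|By|^2/(16\Lambda)\le\Lambda/16$ to $x^\top By$. The same holds for the bad columns.

Put $\tau=c\Lambda/(nr^2)$, and call an entry heavy if $B_{ij}y_j>\tau x_i$. A good row contains at most $16\Lambda/\tau\le d_0$ heavy entries. Let $\Pi$ indicate the heavy entries in good rows. Let $P$ consist of the entries of $B$ that lie in good columns and are not heavy. For every good column $j$,
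$$\sum_iP_{ij}^2\le\tau(B^\top x)_j/y_j\le16\tau\Lambda .$$
By (13), $\|P\|\le\Lambda/8$ when $c$ is small. Hence
$$x^\top((1-\Pi)\circ B)y\le\Lambda/16+\Lambda/16+\Lambda/8=\Lambda/4,$$
which proves the claim.

**Step 3: iteration.** Delete the entries of $B$ where $\Pi\ge1/2$. This removes at most $2d_0$ entries per row. The remainder is entrywise at most $2(1-\Pi)\circ B$, so its norm is at most $\Lambda/2$.

Start with $B=|\Theta-\operatorname{diag}\Theta|$, whose norm is at most $pM_0$. Since $r\ge c/\sqrt n$, the norm falls below $256r$ within $CL$ rounds. Let $F$ consist of the surviving off-diagonal entries of $\Theta$, and put $U=\Theta-F$. Each row of $U$ has at most $1+CLd_0\le CLnr^2$ nonzero entries. ∎

### A.3 Two facts about subgaussian vectors

The rest of the appendix proves Lemma 1. The next lemma comes from the classical optimality conditions for rate distortion and for mixture likelihoods [2, 11]. A related decomposition, which controls covariances, appears in [8].

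**Lemma 4.** *Let $\zeta$ be a finitely valued random vector, and let $t>0$. There is a jointly distributed, finitely valued $y$ such that $\zeta$ given $y$ is $t^{-1}$-subgaussian with mean $y$, and $\mathcal I(\zeta;y)\le\frac t2\mathbb E|y|^2$.*

*Proof.* Put $\phi_z(\zeta)=\exp(t\langle\zeta,z\rangle-t|z|^2/2)$. As functions on the finite support of $\zeta$, the $\phi_z$ together with $0$ form a compact set. Maximize $\mathbb E\log f(\zeta)$ over its convex hull. A maximizer is a finite mixture $f=\sum_z\lambda_z\phi_z$ with no weight on $0$. Comparison with $\phi_0=1$ gives $\mathbb E\log f\ge0$.

First-order optimality gives $\mathbb E[\phi_z/f]\le1$ for every $z$, with equality when $\lambda_z>0$. Define $\mathbb P(y=z\mid\zeta)=\lambda_z\phi_z(\zeta)/f(\zeta)$. Given $y=z$, the law of $\zeta$ has density $\phi_z/f$ relative to its original law. The optimality inequality at $z+v$ reads
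$$\mathbb E\big[e^{t\langle\zeta-z,v\rangle}\mid y=z\big]\le e^{t|v|^2/2}.$$
This gives both the conditional mean and the subgaussian bound. Finally,
$$\mathcal I(\zeta;y)=\mathbb E\log\phi_y(\zeta)-\mathbb E\log f(\zeta)\le\tfrac t2\,\mathbb E|y|^2.\qquad∎$$

**Lemma 5.** *Let $P,\tilde P$ be independent copies of a $\sigma^2$-subgaussian vector in $[0,1]^N$ with mean $z$. Let $\alpha>0$ satisfy $\alpha\ge2|z|^2$, and put $\ell=1+\log(N/\min\{\alpha,1\})$. If $\theta\ge0$ and $4\theta\sigma^2\ell\le1$, then for every permutation $\pi$ of the coordinates,*
$$\mathbb Ee^{\theta\langle P,\pi\tilde P\rangle}\le e^{2\theta\alpha}.$$

*Proof.* For $e\in[N]^k$, put $\mu_e=\mathbb E\prod_{l\le k}P_{e_l}$, and let $m_k=\sum_e\mu_e^2$. Cauchy–Schwarz gives $\mathbb E\langle P,\pi\tilde P\rangle^k\le m_k$.

When $\mu_e>0$, tilt the law of $P$ by the density $\prod_lP_{e_l}/\mu_e$, and let $z_e$ be the new mean. The density is at most $1/\mu_e$, so (2) gives $|z_e-z|^2\le\sigma^2\log(1/\mu_e^2)$. Therefore
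$$m_{k+1}=\sum_e\mu_e^2|z_e|^2\le\alpha m_k+2\sigma^2\sum_e\mu_e^2\log(1/\mu_e^2).$$
Apply $x\log(1/x)\le x\log(1/y)+y$ with $y=(\min\{\alpha,1\}/N)^k$. This bounds the last sum by $k(\ell-1)m_k+\alpha^k$.

Since $m_1\le\alpha$, induction gives $m_k\le\prod_{j=0}^{k-1}(\alpha+j\beta)$, where $\beta=2\sigma^2\ell$. Summing the exponential series yields the bound $(1-\theta\beta)^{-\alpha/\beta}\le e^{2\theta\alpha}$. ∎

### A.4 A bound for random admissible matrices

In this subsection and the next, fix integers $1\le a\le b\le p$ and disjoint sets $I,J$ with $|I|\le a$ and $|J|\le b$. Write $\mathrm m(P)=\sum_{ij}P_{ij}$ for the mass of $P$. The following argument combines random signs with a mixture, as does the lower bound method of [7].

**Lemma 6.** *Let $r\le\kappa\le1/4$. Let $P$ be a finitely valued random matrix, admissible on $I\times J$, with row sums at most $\kappa\sqrt{b/a}$ and column sums at most $\kappa\sqrt{a/b}$. Suppose $P$ has mean $z$ and is $c/(nL)$-subgaussian, where $c$ is sufficiently small. Then*
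$$\frac{\mathrm m(z)}{\sqrt{ab}}\le2r+C\kappa\sqrt{n\|z\|_F^2/b+\kappa^2L}.$$

*Proof.* Schur's test gives $\|P\|\le\kappa$. Draw $s$ uniformly and independently of $P$, and let $X\sim\mathbb P_{A(P,s)}$. Changing $s$ only changes the signs of some variables. Hence $\mathrm{KL}(\mathrm{Law}(X\mid s)\|\mathbb P_0)$ does not depend on $s$.

Let $A=P+P^\top$, and let $\tilde A=\tilde P+\tilde P^\top$ be an independent copy. The bound $\mathrm{KL}\le\log(1+\chi^2)$ and Gaussian integration give $\mathcal I(s;X)\le\log\mathbb E\psi^n$, where
$$\psi^2=\frac1{\det(\mathrm{Id}-A\tilde A)}\qquad\text{or}\qquad \psi^2=\frac{\det(\mathrm{Id}-A)\det(\mathrm{Id}-\tilde A)}{\det(\mathrm{Id}-A-\tilde A)}$$
in the covariance and precision models respectively. In both cases,
$$2\log\psi\le\sum_{k\ge2}\frac1k\operatorname{tr}\big[(A+\tilde A)^k-A^k-\tilde A^k\big].$$
In the precision model this is an equality. In the covariance model only the alternating words in $A,\tilde A$ occur, and every other word has nonnegative trace.

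The term $k=2$ equals $2\langle P,\tilde P\rangle$, and the odd terms vanish. Let $\Gamma=\max_\pi\langle P,\pi\tilde P\rangle$, where $\pi$ permutes either the rows in $I$ or the columns in $J$. There are at most $2\,b!$ such permutations.

A word of even length $k\ge4$ that contains both letters can be rotated to the form $A\tilde AB$. Here $B$ is nonnegative and block diagonal with respect to $I,J$, and its row and column sums are at most $\kappa^{k-2}$. A doubly substochastic matrix is entrywise dominated by a mixture of permutation matrices. It follows that $\operatorname{tr}(A\tilde AB)\le2\kappa^{k-2}\Gamma$. Summing over at most $2^k$ words of each length gives
$$\log\psi\le\langle P,\tilde P\rangle+6\kappa^2\Gamma .$$

Apply Lemma 5 with $\alpha=2\|z\|_F^2+\kappa^2/n$ and $\theta\in\{n,2n\}$. This is allowed because $\kappa\ge r\ge c/\sqrt n$ gives $\ell\le CL$. Since $12\kappa^2\le1$, Cauchy–Schwarz and Jensen's inequality yield
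$$\mathcal I(s;X)\le\tfrac12\log\mathbb Ee^{2n\langle P,\tilde P\rangle}+6\kappa^2\log\mathbb Ee^{n\Gamma}\le C\big(n\|z\|_F^2+\kappa^2bL\big).$$

Let $c_j$ be the column sums of $P$. Let $\hat c_j$ be those of $\hat A_{IJ}$, clipped to magnitude $\kappa\sqrt{a/b}$. By (12), $\mathbb E\sum_j|\hat c_j-s_jc_j|\le2r\sqrt{ab}$. By (3),
$$\mathrm m(z)\le2r\sqrt{ab}+\mathbb E\langle\hat c,s\rangle\le2r\sqrt{ab}+\kappa\sqrt{2a\,\mathcal I(s;X)},$$
which proves the lemma. ∎

### A.5 Covering the mass by masks

A *mask* is a $0/1$ matrix. We cover most of a random admissible matrix by masks, each of which either has few entries or carries little information. The repeated removal of pieces resembles the reduction step in [1].

**Lemma 7.** *Let $P$ be finitely valued and admissible on $I\times J$. One can successively generate finitely valued random masks $\Pi_1,\dots,\Pi_m$, with $m\le CL^2$, and random sets $I^-\subset I$ and $J^-\subset J$, such that:*

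1. *$\mathbb E|I^-|\le2^{-17}L^{-4}a$ and $\mathbb E|J^-|\le2^{-17}L^{-4}b$.*
2. *The entries of $P$ outside all the masks, the rows $I^-$ and the columns $J^-$ have expected mass at most $\mu:=16r\sqrt{ab}$.*
3. *The information between $\Pi_j$ and all previously generated variables is at most $h_j$, where $h_j\ge b$ and $h_j\,\mathbb E\|\Pi_j\|_F^2\le CL^{10}nr^2ab$.*

*The numbers $m$ and $h_j$ do not depend on the law of $P$, provided $P\le M_0$ entrywise, which we assume.*

*Proof.* We describe a round that halves the expected mass whenever it exceeds $\mu$. The initial mass is at most $M_0p^2$, so a fixed number $\lceil CL\rceil$ of rounds suffices. Unneeded rounds produce zero masks. Let $\eta\asymp L^{-5}$ be $2^{-17}L^{-4}$ divided by the number of rounds.

Scale the current matrix down by a deterministic factor so that its expected mass is $\mu$. Discard the rows with sum above $\mu/(\eta a)$ and the columns with sum above $\mu/(\eta b)$. Their expected numbers are at most $\eta a$ and $\eta b$, which gives property 1. The remainder $P_0$ satisfies the row and column bounds of Lemma 6 with $\kappa=16r/\eta$. By (5), $\kappa\le1/4$.

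Put $\tau_*=c\eta^2b/(n\mu)$. Let $K$ be the least nonnegative integer with $2^{-K}\le\tau_*$, so that $K\le CL$. Choose $t=CnL^2$ large enough that $K/t$ is below the subgaussian parameter required by Lemma 6.

Start from $z_0=P_0$. For $0\le k<K$, apply Lemma 4 to $z_k$. Draw the resulting $y_k$ independently of the past given $z_k$, and set
$$\Pi^{(k)}=\mathbf 1\{y_k>2^{-k-1}\},\qquad z_{k+1}=(1-\Pi^{(k)})\circ y_k,\qquad P_{k+1}=(1-\Pi^{(k)})\circ P_k .$$
By induction, the entries of $z_k$ and $y_k$ lie in $[0,2^{-k}]$.

We claim that, given $z_k$, the matrix $P_k$ is $(k/t)$-subgaussian with mean $z_k$. This is clear for $k=0$. Suppose it holds for $k$. Since $y_k$ and $P_k$ are independent given $z_k$, the sum
$$P_k-y_k=(P_k-z_k)+(z_k-y_k)$$
is centered and $((k+1)/t)$-subgaussian given $y_k$. Deleting entries determined by $y_k$ preserves these properties. So does averaging over $y_k$ given $z_{k+1}$. This proves the claim.

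In particular, $y_k$ and $z_k$ have expected mass at most $\mu$, and $\mathbb E\|z_K\|_F^2\le\tau_*\mu$. Apply Lemma 6 conditionally on $z_K$, and then use Jensen's inequality:
$$\frac{\mathbb E\,\mathrm m(P_K)}{\sqrt{ab}}\le2r+\frac{Cr}\eta\sqrt{c\eta^2+\frac{256r^2L}{\eta^2}}\le8r .$$
The last step holds by (5) when the constant in $\tau_*$ is small. Thus deleting the discarded rows and columns and the masked entries halves the expected mass. The same deletions halve the expected mass of the unscaled matrix, which remains admissible. This proves property 2.

Finally, for $k<K$,
$$\mathcal I(\Pi^{(k)};\text{past})\le\mathcal I(y_k;z_k)\le t2^{-k}\mu,\qquad \mathbb E\|\Pi^{(k)}\|_F^2\le2^{k+1}\mu .$$
Assign to this mask the number $h=b+t2^{-k}\mu$. Since $2^{-k}>\tau_*$,
$$h\,\mathbb E\|\Pi^{(k)}\|_F^2\le2b\mu/\tau_*+2t\mu^2\le CL^{10}nr^2ab .$$
This is property 3. ∎

### A.6 Proof of Lemma 1

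We may ignore the last condition in (6). Indeed, truncating the singular values of $T$ at $nr/h$ preserves the other conditions. It changes $T$ by at most $h\|T\|_F^2/(nr)$ in nuclear norm, and so changes $\mathbb E\langle T,\Delta\rangle$ by at most $M_0r$.

**Reduction to rectangles:** We discretize as in [10]. For powers of two $a\le b\le p$, let $(u_{ab},v_{ab})$ maximize $u^\top\Delta v$ over vectors $u,v\in\{0,\pm1\}^p$ with disjoint supports of sizes at most $a$ and $b$. Then
$$\|\Delta\|\le\max_i|\Delta_{ii}|+8\sum_{a\le b}\frac{u_{ab}^\top\Delta v_{ab}}{\sqrt{ab}}. \tag{14}$$
To see this, first bound the off-diagonal part by $4\max_I\|\Delta_{I,I^c}\|$. Then split each unit vector into groups of coordinates ranked $a,\dots,2a-1$ by magnitude. Such a group has at most $a$ entries, each at most $a^{-1/2}$ in magnitude. Symmetry of $\Delta$ accounts for the terms with $a>b$. The sum in (14) has at most $4L^2$ terms.

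The diagonal term is $\langle\pm e_ie_i^\top,\Delta\rangle$ for a choice of index and sign with entropy at most $L$. Since $nr^2\ge c$, the matrix $\pm e_ie_i^\top$ is $C\sqrt L$ times a test.

**Tests for one rectangle:** Fix $a,b$. Write $u,v$ for the maximizers and $I,J$ for their supports. Let $\Lambda$ be the smallest number of the form $2^jr$, $j\ge0$, that is at least $\|\Delta\|$. The variable $\mathcal R=(u,v,\Lambda)$ has entropy at most $CbL$, and $\Lambda\le2\|\Delta\|+r$.

Conditionally on $\mathcal R$, apply Lemma 7 to the restriction of $|\Theta|$ to $I\times J$, and then to that of $|\Theta'|$. Obtain $\bar u,\bar v$ from $u,v$ by setting all discarded coordinates to zero. Property 1, used conditionally on $\mathcal R$, gives
$$\frac{\mathbb E|u^\top\Delta v-\bar u^\top\Delta\bar v|}{\sqrt{ab}}\le2^{-7}L^{-2}\,\mathbb E\Lambda. \tag{15}$$

List the masks from both applications so that $h_1\le h_2\le\cdots$, and define
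$$T_j=\frac{\bar u\bar v^\top}{\sqrt{ab}}\circ\Pi_j\circ(1-\Pi_1)\circ\cdots\circ(1-\Pi_{j-1}).$$
Since $|\Delta|\le|\Theta|+|\Theta'|$, property 2 gives
$$\frac{\mathbb E\,\bar u^\top\Delta\bar v}{\sqrt{ab}}\le32r+\sum_j\mathbb E\langle T_j,\Delta\rangle. \tag{16}$$

Apply the chain rule to $\Pi_1,\dots,\Pi_j$ in the order in which they were generated. Property 3 gives $\mathcal I(W;\Pi_1,\dots,\Pi_j\mid\mathcal R)\le\sum_{l\le j}h_l$. Adding the entropies of $\mathcal R$ and $(\bar u,\bar v)$, we obtain
$$\mathcal I(T_j;W)\le CbL+\sum_{l\le j}h_l\le CL^2h_j .$$
The matrix $T_j$ has at most $b\le h_j$ nonzero rows and columns. Also $L^2h_j\,\mathbb E\|T_j\|_F^2\le CL^{12}nr^2$. Hence $T_j$ is $CL^6$ times a test.

**Conclusion:** Insert (15) and (16) into (14). There are at most $CL^4$ matrices $T_j$ in all. The errors from (15) total at most $\frac14\mathbb E\Lambda\le\frac12\mathbb E\|\Delta\|+r$. Therefore
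$$\mathbb E\|\Delta\|\le\tfrac12\mathbb E\|\Delta\|+CL^{10}\Big(r+\sup_T\mathbb E\langle T,\Delta\rangle\Big),$$
and rearranging proves the lemma. ∎
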